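# How Far Weighted Reverse Water-Filling Extends: A Sharp Bound for Semantic Sources with Gaussian Observation and Lipschitz State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shao, Zhang and Poor showed that, under quadratic distortions and a diagonalizability condition, weighted reverse water-filling gives the semantic rate distortion function of a Gaussian observation with a linear state. We determine how far their formula survives as an upper bound without linearity. Let the observation be Gaussian, of any dimension, and let the conditional mean of the $l$-dimensional state be a 1-Lipschitz function of it, with weighted coordinates. The rate then exceeds the formula for the $l$ leading principal components by at most $\frac l2\log\frac e2$, about $0.2213$ bit per state dimension. For every $l$ and all weights, this constant is optimal among bounds valid in all observation dimensions. The matching lower bound comes from norms of spectral bands that ordinary compression discards. For equal weights and a circularly stationary observation whose continuous spectrum crosses the water level, we find the exact worst-case rate as the observation dimension grows. The hardest state switches from principal components to band norms at an explicit threshold. For equal weights and observation dimension at least $2l$, the gap vanishes at least quadratically with the observation distortion.

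## I. Introduction

A semantic source, in the sense of Liu, Shao, Zhang and Poor [1], is a pair $(S,X)$ of an intrinsic state and an extrinsic observation. The encoder sees only $X$, and the decoder must reproduce both parts. The least rate at distortions $(D_s,D_o)$ is the semantic rate distortion function. It is computed in [1] for Gaussian $X$ and $S=\mathbf HX+Z$, with the remark that analytical expressions for nonlinear states will generally be very hard to obtain.

Many features of interest are nonlinear, but have few coordinates and are stable under perturbations of the observation. Here are two examples:

- An embedding computed by a neural network with bounded layer norms is a Lipschitz function of the input.
- The root mean square amplitudes of a signal in a few frequency bands describe its loudness or texture. They are Lipschitz, yet uncorrelated with a centered Gaussian signal.

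We therefore ask for the largest rate that an $l$-dimensional Lipschitz state of an $m$-dimensional Gaussian observation can require. Such a state may depend on all $m$ coordinates, whereas a linear state depends on only $l$ directions.

Our contributions, all under quadratic distortions, are as follows:

- The weighted reverse water-filling formula, increased by $\frac l2\log\frac e2$, bounds the rate of every weighted 1-Lipschitz state, at every distortion pair.
- A finite-dimensional lower bound for band norms shows that this constant cannot be reduced.
- For equal weights, we obtain the exact limiting worst case for circulant covariances whose continuous spectrum crosses the water level. For equal weights and $m\ge 2l$, we also show that linear states are asymptotically the hardest at high resolution.

Section II gives the model. Section III states the sharp bound, Section IV treats equal weights, and Section V concludes. The main proofs are in the appendices.

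### A. Related Works

The framework of [1], [2] has been extended to side information [3], Gaussian mixtures at several terminals [4], and strategic encoders [5]. Multitask representations with linear Gaussian tasks are studied in [6]. To our knowledge, the worst case over Lipschitz states has not been determined.

Three earlier results bear on nonlinear states. First, Corollary 4 of [1] bounds the rate through the covariance of $(S,X)$. That bound is infinite when $D_s$ is below the error of the best linear estimate of $S$, which for band norms is the entire variance.

Second, Zahm, Constantine, Prieur and Marzouk [7] control a nonlinear function of a Gaussian vector through the mean Gram matrix of its Jacobian. Their Poincaré argument lets one substitute this matrix for $\mathbf H^T\mathbf H$ in [1]. For $S=\|X\|$ with $X\sim\mathcal N(0,\mathbf I_m)$, $D_o=m$ and $D_s<1$, the resulting bound is $\frac m2\log\frac1{D_s}$. Theorem 1 below gives $\frac12\log\frac{e}{2D_s}$.

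Third, Linder and Zamir [8] treat a fixed smooth, locally quadratic distortion measure as the distortion tends to zero. Our main bound holds at all distortions and is uniform in the state.

Our upper bounds use two known tools. One is a two-stage description with a Gaussian bound on the second stage, also used in [2, Prop. 6]. The other is a refinement of Chernoff's variance inequality [9], found for example in [10], [11]. The new ingredients are the spectral estimates that turn these tools into sharp bounds, and the matching lower bound.

## II. System Model and Problem Formulation

Logarithms are natural and vector norms are Euclidean. Let $X\sim\mathcal N(0,\mathbf K_X)$. After a rotation, we may write
$$\mathbf K_X=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad \sigma_1\ge\dots\ge\sigma_m>0 .$$
Fix $1\le l\le m$ and weights $\alpha_1\ge\dots\ge\alpha_l>0$. The state is
$$S=\mathbf\Lambda g(X)+Z,\qquad \mathbf\Lambda=\operatorname{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_l}),$$
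where $g:\mathbb R^m\to\mathbb R^l$ is 1-Lipschitz, $\mathbb E[Z|X]=0$ and $\mathbb E\|Z\|^2<\infty$. Up to a rotation of $S$, this includes every linear model in which $\mathbf H$ has singular values $\sqrt{\alpha_j}$.

The noise adds $\mathbb E\|Z\|^2$ to the state distortion of every code, so we let $D_s$ denote the distortion in excess of that amount. The single-letter expression of [1, Thm. 1] becomes, for $D_s,D_o>0$,
$$R_g(D_s,D_o)=\inf_{p(\hat s,\hat x|x)}\Big\{I(X;\hat S,\hat X):\ \mathbb E\|\mathbf\Lambda g(X)-\hat S\|^2\le D_s,\ \ \mathbb E\|X-\hat X\|^2\le D_o\Big\}.$$

Our benchmark is the principal component state $g(x)=(x_1,\dots,x_l)$. By [1, Lemma 1], its rate is
$$R_{\mathcal G}(D_s,D_o)=\min\Big\{\frac12\sum_{i=1}^m\log\frac{\sigma_i}{\delta_i}:\ 0<\delta_i\le\sigma_i,\ \sum_{j=1}^l\alpha_j\delta_j\le D_s,\ \sum_{i=1}^m\delta_i\le D_o\Big\}.\tag{1}$$
This is the program that weighted reverse water-filling solves.

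Let $R_o(D_o)$ be the ordinary rate distortion function of $X$. Define $\phi(x)=x$ for $0\le x\le1$ and $\phi(x)=1+\log x$ for $x\ge1$. If $\theta$ is the ordinary water level, meaning that $D_o=\sum_i\min(\sigma_i,\theta)$, then
$$R_o(D_o)=\frac12\Big[\sum_{i=1}^m\phi(\sigma_i/\theta)-D_o/\theta\Big].\tag{2}$$

## III. A Sharp Bound on the Semantic Rate Distortion Function

**Theorem 1.** *In the model of Section II, for every 1-Lipschitz $g$ and all $D_s,D_o>0$,*
$$R_g(D_s,D_o)\le R_{\mathcal G}(D_s,D_o)+\frac l2\log\frac e2 .$$

*Proof:* See Appendix B. $\Box$

We next construct states that need the additional term. Let $\mathcal I_1,\dots,\mathcal I_l$ be disjoint sets of $k\ge2$ indices each, which we call bands. Suppose that $\sigma_i\ge\underline\sigma>0$ on their union. The *band norm state* is
$$b_j(x)=\Big(\underline\sigma\sum_{i\in\mathcal I_j}\frac{x_i^2}{\sigma_i}\Big)^{1/2},\qquad j=1,\dots,l .$$
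The map $b$ is 1-Lipschitz, because $b_j$ is a 1-Lipschitz function of the coordinates in $\mathcal I_j$ and the bands are disjoint.

**Theorem 2.** *Let $\theta>0$ and $0<\kappa<1$, and suppose that $\underline\sigma\le\sigma_i\le\kappa\theta$ on the bands. Then, for all $D_s,D_o>0$,*
$$R_b(D_s,D_o)\ge\frac12\Big[\sum_{i=1}^m\phi(\sigma_i/\theta)-\frac{D_o}\theta\Big]+\frac12\sum_{j=1}^l\log\frac{l\alpha_j\underline\sigma}{2D_s}-l\,\varepsilon_{k,\kappa},$$
*where*
$$\varepsilon_{k,\kappa}=\frac1{2k}+\frac{e^{-k(1-\kappa)^2/4}}{1-\kappa}.$$

*Proof:* See Appendix C. $\Box$

When $\theta$ is the water level, the first term is $R_o(D_o)$. Thus the norms of wide bands below the water level must be paid for on top of the ordinary rate.

**Corollary 1.** *For every $l$ and all positive weights,*
$$\sup_{m,\,\mathbf K_X,\,g,\,D_s,\,D_o}\big[R_g(D_s,D_o)-R_{\mathcal G}(D_s,D_o)\big]=\frac l2\log\frac e2 .$$
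*The supremum is unchanged if $\mathbf K_X$ is required to be the identity.*

*Proof:* Take $m=kl$, $\mathbf K_X=\mathbf I_m$ and $\underline\sigma=1$. For $D_s\le l\alpha_l$, put $\delta_j=D_s/(l\alpha_j)$ and $D_o=m-l+\sum_{j\le l}\delta_j$. Then (1) gives $R_{\mathcal G}\le\frac12\sum_{j\le l}\log(1/\delta_j)$. Theorem 2 with $\theta=1/\kappa$ yields
$$R_b-R_{\mathcal G}\ge\frac\kappa2\Big(l-\sum_{j\le l}\delta_j\Big)-\frac l2\log2-l\,\varepsilon_{k,\kappa}.$$
Let $k\to\infty$, then $\kappa\to1$ and $D_s\to0$. Theorem 1 gives the reverse inequality. $\Box$

The constant has a simple interpretation. A wide band norm has about half the variance of a linear feature, which saves $\frac12\log2$ nats. An accurate description of the linear feature, however, also removes one unit of observation distortion, worth $\frac12$ nat. The band norm brings almost no such benefit.

In this example the gap needs both distortion constraints. If $X$ is white and $D_o$ is unconstrained, the Poincaré inequality gives $\operatorname{cov}g(X)\preceq\mathbf I_l$, so no Lipschitz state is harder than the linear one.

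Gaussianity in Theorem 1 cannot be replaced by a covariance assumption, in contrast with [1, Cor. 4]. To see this, take unit weights and split $m=kl$ coordinates into $k$ blocks of size $l$. Let $X$ equal an $\mathcal N(0,k\mathbf I_l)$ vector on one uniformly chosen block and vanish elsewhere, so that $\operatorname{cov}X=\mathbf I_m$. The map returning the active block divided by $\sqrt2$ is 1-Lipschitz on the support of $X$, and it extends to $\mathbb R^m$ by Kirszbraun's theorem. This state is $\mathcal N(0,\frac k2\mathbf I_l)$. For $D_o=m$ and $D_s\le l$, its rate therefore exceeds $R_{\mathcal G}$ by at least $\frac l2\log\frac m{2l}$.

## IV. Worst-Case States under Equal Weights

Throughout this section, $\alpha_1=\dots=\alpha_l=1$.

### A. Case Study: Circulant $\mathbf K_X$

Let $f$ be a positive continuous function on $[0,2\pi]$. Suppose that the eigenvalues of $\mathbf K_X$ are $f(2\pi i/m)$, $0\le i<m$, as for a circularly stationary process with spectrum $f$. Define
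$$\rho(\delta)=\begin{cases}\frac12\log\frac1{2\delta},&0<\delta\le1-\log2,\\[3pt] \frac12\big(\log\frac1\delta+\delta-1\big),&1-\log2\le\delta\le1,\\[3pt] 0,&\delta\ge1.\end{cases}$$

**Theorem 3.** *Take unit weights. Fix $l$, $\delta>0$ and $\theta$ with $\min f<\theta<\max f$. Put $D_o=\sum_i\min(\sigma_i,\theta)$ and $D_s=l\theta\delta$. Then*
$$\lim_{m\to\infty}\Big[\sup_{g\ \text{1-Lipschitz}}R_g(D_s,D_o)-R_o(D_o)\Big]=l\,\rho(\delta).$$
*For $\delta\ge1-\log2$, the principal component state attains the limit. For $\delta<1-\log2$, norms of bands just below the water level attain it, and the principal component state falls short by $\frac l2(1-\log2-\delta)$.*

*Proof:* See Appendix D. $\Box$

The circulant example of [1] has $f(\omega)=1+0.8\cos\omega$, so the theorem applies to that spectrum for every $\theta\in(0.2,1.8)$. Letting $\delta\to0$ shows that the constant in Theorem 1 is also sharp there, at operating points where the rate is proportional to $m$.

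### B. High Resolution

At high resolution no band is discarded, and the gap closes.

**Theorem 4.** *Take unit weights and $m\ge2l$. For every $\mathbf K_X$ as in Section II, every 1-Lipschitz $g$ and all $D_s,D_o>0$,*
$$R_g(D_s,D_o)\le R_{\mathcal G}(D_s,D_o)+8l\Big(\frac{D_o}{(m-l)\sigma_m}\Big)^2 .$$

*Proof:* See Appendix E. $\Box$

No further smoothness is assumed, and $g$ may oscillate on the scale of the reproduction error. The result therefore does not follow from a local linearization of $g$.

## V. Conclusion

For Gaussian observations, weighted reverse water-filling bounds the rate of all weighted 1-Lipschitz states up to $\frac12\log\frac e2$ nats per state dimension, and band norms show that no smaller universal constant is possible. Two questions remain open. First, we do not know whether the error term in Theorem 4 can be removed when all modes lie above the water level. Second, the exact worst-case curve for unequal weights is unknown.

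## Appendix A: Auxiliary Lemmas

For $\lambda,\mu>0$, define
$$F_g(\lambda,\mu)=\inf_{p(\hat s,\hat x|x)}\big\{2I(X;\hat S,\hat X)+\lambda\mathbb E\|X-\hat X\|^2+\mu\mathbb E\|\mathbf\Lambda g(X)-\hat S\|^2\big\}.$$
The function $R_g$ is finite, convex and nonincreasing on the open quadrant. It therefore has a supporting plane at each point, and
$$2R_g(D_s,D_o)=\sup_{\lambda,\mu>0}\big[F_g(\lambda,\mu)-\lambda D_o-\mu D_s\big].\tag{3}$$
Zero multipliers may be omitted because $F_g$ is nondecreasing in each argument.

Put $\mu_j=\mu\alpha_j$ for $j\le l$ and $\mu_j=0$ for $j>l$. For the benchmark, minimizing coordinate by coordinate in (1) gives
$$F_{\mathcal G}(\lambda,\mu)=\sum_{i=1}^m\phi\big(\sigma_i(\lambda+\mu_i)\big).\tag{4}$$
We can reduce to $\lambda=1$ by replacing $\mathbf K_X$, $g(x)$ and $\mu$ with $\lambda\mathbf K_X$, $\sqrt\lambda\,g(x/\sqrt\lambda)$ and $\mu/\lambda$.

Let $\mathbf\Delta=\operatorname{diag}(\tau_i)$ with $0<\tau_i\le\sigma_i$. Write $X=Y+N$, where $Y\sim\mathcal N(0,\mathbf K_X-\mathbf\Delta)$ and $N\sim\mathcal N(0,\mathbf\Delta)$ are independent. For fixed $y$, let $\mathbf J$ be the Jacobian of $g$ at $y+N$. It exists almost surely and has operator norm at most one. Define
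$$\mathbf A=\mathbb E\mathbf J,\qquad \mathbf V=\operatorname{cov}g(y+N),\qquad \mathbf W=\mathbb E[\mathbf J\mathbf\Delta\mathbf J^T].$$
These matrices depend on $y$.

**Lemma 1** (cf. [9]–[11]). *We have $\operatorname{cov}(g(y+N),N)=\mathbf A\mathbf\Delta$ and*
$$\mathbf V\preceq\tfrac12(\mathbf A\mathbf\Delta\mathbf A^T+\mathbf W)\preceq\mathbf W .$$

*Proof:* The identity is Gaussian integration by parts. For $u\in\mathbb R^l$, expand $u^Tg(y+N)$ in Hermite polynomials of $\mathbf\Delta^{-1/2}N$, and let $E_n$ be the squared norm of the part of degree $n$. Then
$$u^T\mathbf Vu=\sum_{n\ge1}E_n,\qquad u^T\mathbf Wu=\sum_{n\ge1}nE_n,\qquad u^T\mathbf A\mathbf\Delta\mathbf A^Tu=E_1 .$$
Both inequalities follow term by term. $\Box$

We will also use Jensen's inequality in the form $\mathbf A\mathbf P\mathbf A^T\preceq\mathbb E[\mathbf J\mathbf P\mathbf J^T]$ for $\mathbf P\succeq0$.

**Lemma 2.** *Fix $0\le p\le l$, and let $\mathbf C(y)$ be the covariance matrix of*
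$$T=\big(N,\ \sqrt{\mu_1}\,g_1(y+N),\ \dots,\ \sqrt{\mu_p}\,g_p(y+N)\big).$$
*Then*
$$F_g(1,\mu)\le\log\frac{\det\mathbf K_X}{\det\mathbf\Delta}+\mathbb E\Big[\operatorname{tr}\phi(\mathbf C(Y))+\sum_{j=p+1}^l\mu_jV_{jj}(Y)\Big].$$

*Proof:* First reveal $Y$. The first term on the right is $2I(X;Y)$.

Given $Y=y$, center $T$ and pass to an eigenbasis of $\mathbf C(y)$. Reproduce each coordinate of variance $c\le1$ by zero. Reproduce each coordinate $T_i$ of variance $c>1$ by $(1-1/c)T_i$ plus independent $\mathcal N(0,1-1/c)$ noise, which gives mean squared error one. By the Gaussian maximum entropy bound, twice the conditional mutual information is at most $\sum_{c>1}\log c$. The combined cost is thus at most $\operatorname{tr}\phi(\mathbf C(y))$.

Finally, reproduce each $g_j$ with $j>p$ by its conditional mean given $Y$, and apply the chain rule. $\Box$

Below, $c_1\ge c_2\ge\cdots$ denote the eigenvalues of $\mathbf C$, and
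$$\chi(x)=\phi(x)-\log(1+x).$$
The function $\chi$ is increasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(1)=\log\frac e2$. The standard matrix inequalities we use can be found in [12].

## Appendix B: Proof of Theorem 1

By (3), it suffices to prove
$$F_g(\lambda,\mu)\le F_{\mathcal G}(\lambda,\mu)+l\chi(1),\tag{5}$$
and we may take $\lambda=1$.

### A. Choice of the First Stage

Let $p$ be the number of indices $j\le l$ with $\sigma_j(1+\mu_j)\ge1$. These indices form an initial segment.

Whenever $\tau_1\ge\dots\ge\tau_m$, we have
$$\sum_{j\le n}W_{jj}\le\sum_{j\le n}\tau_j\qquad(n\le l).\tag{6}$$
Indeed, the squared column norms of the first $n$ rows of $\mathbf J$ lie in $[0,1]$ and sum to at most $n$.

If $p=0$, take $\mathbf\Delta=\mathbf K_X$. Lemmas 1 and 2, together with (6) and summation by parts, give $F_g\le\sum_i\sigma_i(1+\mu_i)=F_{\mathcal G}$.

Now suppose $p\ge1$, and set
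$$t=\min\Big\{\sigma_p,\frac1{1+\mu_{p+1}}\Big\},\qquad\tau_i=\min(\sigma_i,t),\qquad\nu=\frac1t-1 .$$
Then $t\le1$ and $\mu_{p+1}\le\nu\le\mu_p$. For $j\le p$ we have $\tau_j=t$ and $s_j:=t(1+\mu_j)\ge1$. For $i>p$ we have $\tau_i=\sigma_i$ if $p<l$, and $\tau_i=\min(\sigma_i,1)$ if $p=l$. Hence (4) reads
$$F_{\mathcal G}=\log\frac{\det\mathbf K_X}{\det\mathbf\Delta}+\sum_{j\le p}\phi(s_j)+\sum_{i>p}\tau_i(1+\mu_i).\tag{7}$$

### B. A Spectral Estimate

Fix $y$. Let $\epsilon_j=t-W_{jj}\in[0,t]$ and $\epsilon=\sum_{j\le p}\epsilon_j$. We bound the two terms of
$$\operatorname{tr}\phi(\mathbf C)=\log\det(\mathbf I+\mathbf C)+\operatorname{tr}\chi(\mathbf C)$$
separately.

Put $\mathbf G=\mathbf V-\mathbf A\mathbf\Delta^2(\mathbf I+\mathbf\Delta)^{-1}\mathbf A^T$. Since $\mathbf\Delta\preceq\mathbf I$, Lemma 1 and Jensen's inequality give
$$\mathbf G\preceq\tfrac12\mathbf W+\tfrac12\mathbf A\mathbf\Delta(\mathbf I-\mathbf\Delta)(\mathbf I+\mathbf\Delta)^{-1}\mathbf A^T\preceq\mathbb E\big[\mathbf J\mathbf\Delta(\mathbf I+\mathbf\Delta)^{-1}\mathbf J^T\big].$$
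The tangent bound $\frac\tau{1+\tau}\le\frac{t^2+\tau}{(1+t)^2}$ then yields $G_{jj}\le\frac{t^2+W_{jj}}{(1+t)^2}$. For $j\le p$, this says
$$1+\mu_jG_{jj}\le\frac{1+s_j}{1+t}\Big(1-\frac{\mu_j\epsilon_j}{(1+t)(1+s_j)}\Big).$$
Also $\mu_j/(1+s_j)\ge\nu/2$, because $\mu_j\ge\nu$. Taking the Schur complement of the block $\mathbf I+\mathbf\Delta$ and applying Hadamard's inequality, we obtain
$$\log\det(\mathbf I+\mathbf C)\le\sum_{j\le p}\log(1+s_j)+\sum_{i>p}\log(1+\tau_i)-\frac{\nu\epsilon}{2(1+t)}.\tag{8}$$

Next, split $\mathbf C^{1/2}=[\mathbf P_1\ \mathbf P_2]$ after its first $m$ columns. Then
$$\mathbf C=\mathbf P_1\mathbf P_1^T+\mathbf P_2\mathbf P_2^T,\qquad \mathbf P_1^T\mathbf P_1=\mathbf\Delta,\qquad \mathbf P_2^T\mathbf P_2\preceq t\operatorname{diag}(\mu_1,\dots,\mu_p),$$
where the last relation uses $\mathbf V\preceq\mathbf W\preceq t\mathbf I$. Weyl's inequalities give $c_j\le s_j$ for $j\le p$ and $c_{p+i}\le\tau_i$ for $i\le m$. Therefore
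$$\operatorname{tr}\chi(\mathbf C)\le\sum_{j\le p}\chi(s_j)+p\chi(t)+\sum_{i>p}\chi(\tau_i).\tag{9}$$

### C. The Remaining State Coordinates

Let $\eta=\sum_{j=p+1}^l\mu_j(W_{jj}-\tau_j)$. By Lemmas 1 and 2 and (7)–(9), the difference $F_g-F_{\mathcal G}$ is at most the expectation of
$$p\chi(t)+\eta-\frac{\nu\epsilon}{2(1+t)}.\tag{10}$$
By (6), every partial sum $\sum_{j=p+1}^n(W_{jj}-\tau_j)$ is at most $\epsilon$. Summation by parts gives $\eta\le\nu\epsilon\le p(1-t)$. We also have $\eta\le(l-p)\nu t=(l-p)(1-t)$. With $q=\min(p,l-p)$, the quantity (10) is therefore at most
$$p\chi(t)+\eta\,\frac{1+2t}{2(1+t)}\le p\chi(t)+q\Big(\frac12-\frac{t^2}{1+t}\Big).$$
Finally, $\chi(t)\le t^2/(1+t)$ and $\frac12\le2\chi(1)$. The last expression is thus at most
$$(p-q)\chi(t)+\frac q2\le(p+q)\chi(1)\le l\chi(1).$$
This proves (5). $\Box$

## Appendix C: Proof of Theorem 2

Let $U=(\hat S,\hat X)$ be feasible, and let $\mathcal I_0$ be the set of indices outside the bands. Let $M_j$ be the mean squared error of $\hat X$ on $\mathcal I_j$. By independence of the coordinates,
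$$I(X;U)\ge\sum_{j=0}^lI(X_{\mathcal I_j};U).$$
The ordinary Gaussian converse gives
$$2I(X_{\mathcal I_0};U)+M_0/\theta\ge\sum_{i\in\mathcal I_0}\phi(\sigma_i/\theta).\tag{11}$$

Fix $j\ge1$ and write $(X_i/\sqrt{\sigma_i})_{i\in\mathcal I_j}=r\omega$, where $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and independent of the radius $r$. Then
$$I(X_{\mathcal I_j};U)=I(r;U)+I(\omega;U,r).$$

### A. The Direction

The $2n$-th moment of a coordinate of $\omega$ is $(2n-1)!!/[k(k+2)\cdots(k+2n-2)]$. Hence $\mathbb Ee^{v^T\omega}\le e^{\|v\|^2/(2k)}$ for every $v$. Put $\bar\omega=\mathbb E[\omega|U,r]$. The Donsker–Varadhan inequality, applied conditionally with $v=k\bar\omega$, gives
$$2I(\omega;U,r)\ge k\,\mathbb E\|\bar\omega\|^2 .$$
The error $M_j$ is at least the minimum mean squared error given $(U,r)$, so
$$M_j\ge\sum_{i\in\mathcal I_j}\sigma_i-\kappa\theta\,\mathbb E\big[r^2\|\bar\omega\|^2\big].$$
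Since $\|\bar\omega\|\le1$, and $\sigma_i<\theta$ on the band, these two bounds imply
$$2I(\omega;U,r)+M_j/\theta\ge\sum_{i\in\mathcal I_j}\phi(\sigma_i/\theta)-\mathbb E(\kappa r^2-k)_+ .\tag{12}$$
Now use $x_+\le e^{ux}/u$ with $u=(1-\kappa)/(2\kappa)$. The chi-square moment generating function gives
$$\mathbb E(\kappa r^2-k)_+\le\frac{2\kappa}{1-\kappa}\,e^{-\frac k2(1/\kappa-1+\log\kappa)}\le\frac{2e^{-k(1-\kappa)^2/4}}{1-\kappa}.\tag{13}$$

### B. The Radius

With $\psi$ denoting the digamma function,
$$h(r)=\log\Gamma(k/2)-\frac12\log2+\frac k2-\frac{k-1}2\psi(k/2)\ge\frac12\log(\pi e)-\frac1{2k}.$$
Here we used the standard bounds $\log\Gamma(x)\ge(x-\frac12)\log x-x+\frac12\log2\pi$ and $\psi(x)\le\log x-\frac1{2x}$.

Let $D_j=\mathbb E(\sqrt{\alpha_j\underline\sigma}\,r-\hat S_j)^2$. The Shannon lower bound gives
$$I(r;U)\ge\frac12\log\frac{\alpha_j\underline\sigma}{2D_j}-\frac1{2k}.\tag{14}$$
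Sum (12) and twice (14) over the bands, add (11), and apply (13). The theorem follows from $\sum_{j=0}^lM_j\le D_o$ and $\prod_{j=1}^lD_j\le(D_s/l)^l$. $\Box$

## Appendix D: Proof of Theorem 3

### A. The Lagrangian Bound

**Lemma 3.** *Let $\Pi(\mu)=\log\max\{1+\mu,\ e\mu/2\}$. For unit weights, every $\mathbf K_X$ and every 1-Lipschitz $g$,*
$$F_g(\lambda,\mu)\le\sum_i\phi(\lambda\sigma_i)+l\,\Pi(\mu/\lambda).$$

*Proof:* Take $\lambda=1$, and apply Lemma 2 with $\tau_i=\min(\sigma_i,1)$ and $p=l$. We must show that $\operatorname{tr}\phi(\mathbf C)\le\operatorname{tr}\mathbf\Delta+l\,\Pi(\mu)$.

Let $v_1\ge\dots\ge v_l$ be the eigenvalues of $\mathbf V$. Since $\operatorname{tr}\mathbf C=\operatorname{tr}\mathbf\Delta+\mu\operatorname{tr}\mathbf V$ and $\phi(c)\le c$,
$$\operatorname{tr}\phi(\mathbf C)\le\operatorname{tr}\mathbf\Delta+\sum_{j\le l}\big[\mu v_j-c_j+\phi(c_j)\big].$$
It suffices to prove
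$$\mu v_j-c+\log(ec)\le\Pi(\mu)\qquad\text{for all }c>\max(1,c_j),\tag{15}$$
and then let $c$ decrease to $\max(1,c_j)$.

*Reduction to one direction.* The matrix $\mathbf C-c\mathbf I$ has at most $j-1$ nonnegative eigenvalues, and its block $\mathbf\Delta-c\mathbf I$ is negative definite. The Schur complement
$$\mu\mathbf V+\mu\mathbf A\mathbf\Delta^2(c\mathbf I-\mathbf\Delta)^{-1}\mathbf A^T-c\mathbf I$$
is therefore negative definite on a subspace of dimension $l-j+1$. This subspace contains a unit vector $u$ in the span of the $j$ leading eigenvectors of $\mathbf V$.

Put $v=u^T\mathbf Vu\ge v_j$ and $\pi_i=(\mathbf A^Tu)_i^2$, so that $\sum_i\pi_i\le1$. Then
$$v+\sum_i\frac{\pi_i\tau_i^2}{c-\tau_i}\le\frac c\mu,\qquad v\le\sum_i\pi_i\tau_i+\frac12\Big(1-\sum_i\pi_i\Big).\tag{16}$$
The second inequality follows from Lemma 1 and the bound $\mathbf W\preceq\mathbf I-\mathbf A(\mathbf I-\mathbf\Delta)\mathbf A^T$, which comes from Jensen's inequality.

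For $0<z\le c-\frac12$, consider the increasing affine function $\ell(\tau)=2\tau/z-(c-\tau)/z^2$. It satisfies $\ell(\tau)\le\tau^2/(c-\tau)$ for $\tau<c$, and $\ell(\frac12)\le0$. Thus (16) implies $v+\ell(v)\le c/\mu$, that is,
$$\mu v\le c\,\frac{z^2+\mu}{(1+z)^2}.\tag{17}$$

*The scalar inequality.* Put $x=2c$. If $x\le\mu$, then (16) gives $\mu v\le c$, and the left side of (15) is at most $\log(e\mu/2)$. If $x\ge2\mu+1$, take $z=\mu$ in (17). The left side of (15) is then at most $\log(ec)-c/(1+\mu)\le\log(1+\mu)$.

If $\mu<x<2\mu+1$, take $z=c-\frac12$. The left side of (15) is at most
$$P(x,\mu)=\log\frac{ex}2-\frac{2x(x-\mu)}{(x+1)^2}.$$
At the endpoints, $P(\mu,\mu)=\log(e\mu/2)$ and $P(2\mu+1,\mu)\le\log(1+\mu)$. Let $\mu_0=2/(e-2)$, the point where the two branches of $\Pi$ meet.

Suppose first that $\mu\ge\mu_0$. For $x>1$, the derivative $\partial P/\partial x$ has the sign of
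$$x+\frac4{x-1}-\frac1x-2\mu .$$
This expression is convex in $x$, and it is negative at $x=\mu$ because $\mu>1+\sqrt2$. So $P(\cdot,\mu)$ first decreases and then increases on $[\mu,\infty)$. Its maximum on $[\mu,2\mu+1]$ is at an endpoint, which proves (15).

Suppose now that $\mu<\mu_0$, and fix $x$. The function $\mu'\mapsto P(x,\mu')-\log(1+\mu')$ is convex on the interval $[\frac{x-1}2,\min(x,\mu_0)]$, which contains $\mu$. By the endpoint values and the case $\mu'=\mu_0$ just proved, it is nonpositive at both ends. This proves (15) in the last case. $\Box$

### B. Passage to the Limit

Define
$$L_g(\lambda)=\sup_{\mu>0}\big[F_g(\lambda,\mu)-\lambda D_o-\mu D_s\big],\qquad L_o(\lambda)=\sum_i\phi(\lambda\sigma_i)-\lambda D_o .$$
The function $L_g$ is concave, since $F_g$ is jointly concave. The function $L_o$ has maximum $2R_o(D_o)$, attained at $1/\theta$. Maximizing each branch of $\Pi$ gives $\sup_{\mu>0}[\Pi(\mu)-\mu\delta]=2\rho(\delta)$. The ordinary Gaussian converse and Lemma 3 then yield
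$$L_o(\lambda)\le L_g(\lambda)\le L_o(\lambda)+2l\rho(\lambda\theta\delta).\tag{18}$$

Fix $\theta'\in(\theta,\max f)$. The number $n_m$ of eigenvalues that are at least $\theta'$ tends to infinity. On $[1/\theta',1/\theta]$ we have $L_o'(\lambda)\ge n_m(1/\lambda-\theta)$, so $L_o(1/\theta)-L_o(1/\theta')\to\infty$. By (18), $L_g(1/\theta')<L_g(1/\theta)$ for all large $m$, uniformly in $g$.

By concavity, the supremum in (3) can then be restricted to $\lambda\ge1/\theta'$. Since $\rho$ is nonincreasing,
$$R_g(D_s,D_o)\le R_o(D_o)+l\rho(\delta\theta/\theta').$$
Letting $\theta'\downarrow\theta$ proves the upper bound.

For the principal component state, (4) gives
$$F_{\mathcal G}(\lambda,\mu)\le\sum_i\phi(\lambda\sigma_i)+l\log(1+\mu/\lambda),$$
with equality at $\lambda=1/\theta$ once $\sigma_l\ge\theta$. The same argument shows that $R_{\mathcal G}-R_o$ tends to $\frac l2(\log\frac1\delta+\delta-1)$ for $\delta\le1$, and to zero for $\delta\ge1$.

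Finally, for $\kappa<1$ close to one, the number of eigenvalues in $[\kappa^2\theta,\kappa\theta]$ tends to infinity. Choose the bands among them, with $\underline\sigma=\kappa^2\theta$ and $k\to\infty$. Theorem 2 and (2) give
$$\liminf_{m\to\infty}\,(R_b-R_o)\ge\frac l2\log\frac{\kappa^2}{2\delta}.$$
Letting $\kappa\uparrow1$ sufficiently slowly with $m$ completes the proof. $\Box$

## Appendix E: Proof of Theorem 4

We first prove that, for unit weights,
$$F_g(\lambda,\mu)\le F_{\mathcal G}(\lambda,\mu)+\tfrac53\,l\,d^2\qquad\text{whenever } d:=\frac1{\lambda\sigma_m}\le1.\tag{19}$$
Take $\lambda=1$, and use Lemma 2 with $\mathbf\Delta=\mathbf I$ and $p=l$. Here $F_{\mathcal G}=\log\det\mathbf K_X+m+l\log(1+\mu)$.

### A. A Bound for Fixed $y$

Let $a_1,\dots,a_l\in[0,1]$ be the singular values of $\mathbf A$, and put $\gamma=\mu/(2+\mu)$. By Lemma 1, $\mathbf V\preceq\bar{\mathbf V}:=\frac12(\mathbf I+\mathbf A\mathbf A^T)$. Let $\bar{\mathbf C}$ be $\mathbf C$ with $\mathbf V$ replaced by $\bar{\mathbf V}$. Then $\operatorname{tr}\chi(\mathbf C)\le\operatorname{tr}\chi(\bar{\mathbf C})$, and Schur complements give
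$$\frac{\det(\mathbf I+\mathbf C)}{\det(\mathbf I+\bar{\mathbf C})}=\det\big(\mathbf I-2\gamma(\bar{\mathbf V}-\mathbf V)\big).$$
Hence $\operatorname{tr}\phi(\mathbf C)\le\operatorname{tr}\phi(\bar{\mathbf C})-2\gamma\operatorname{tr}(\bar{\mathbf V}-\mathbf V)$.

The singular value decomposition of $\mathbf A$ splits $\bar{\mathbf C}$ into $\mathbf I_{m-l}$ and the blocks
$$\begin{pmatrix}1&\sqrt\mu\,a\\ \sqrt\mu\,a&\mu(1+a^2)/2\end{pmatrix},\qquad a=a_1,\dots,a_l .$$
The eigenvalues $s\le1\le s'$ of such a block satisfy $(1+s)(1+s')=2+\mu$. Since $\chi(s)\le s^2/(2+s)\le s/2$,
$$\phi(s)+\phi(s')-1-\log(1+\mu)=\chi(s)+\log\Big(1-\frac s{1+\mu}\Big)\le\gamma\chi(s).$$
Moreover, $ss'=\mu(1-a^2)/2$ and $s'\ge\mu(1+a^2)/2$, so $s\le(1-a^2)/(1+a^2)$. It follows that
$$\chi(s)\le\frac{(1-a^2)^2}{(1+a^2)(3+a^2)}\le\frac35(1-a)^2,$$
where the last step uses $4-10a+7a^2+3a^4>0$. Altogether,
$$F_g-F_{\mathcal G}\le\gamma\,\mathbb E\Big[\frac35\sum_j(1-a_j)^2-l-\sum_ja_j^2+2\operatorname{tr}\mathbf V\Big].\tag{20}$$

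### B. Averaging over $Y$

Put $d_i=1/\sigma_i\le d$ and $\beta_i=\sqrt{1-d_i}$. Write $Y_i=\sqrt{\sigma_i}\,\beta_i\xi_i$ with $\xi$ standard normal. Let $\tilde{\mathbf J}(\xi)$ be the Jacobian of $g$ at $\mathbf K_X^{1/2}\xi$, and expand it as $\sum_n\mathbf J_nh_n(\xi)$ in orthonormal Hermite polynomials, with $n\in\mathbb N_0^m$. Define
$$w_n=\|\mathbf J_n\|_F^2,\qquad r_n=\prod_i\beta_i^{n_i},\qquad Q_n(u)=\prod_i(1-ud_i)^{n_i}.$$
Then $\sum_nw_n\le l$. Mehler's formula gives $\mathbf A(Y)=\sum_nr_n\mathbf J_nh_n(\xi)$. Since $\tilde{\mathbf J}$ is a contraction,
$$\mathbb E\sum_ja_j^2=\sum_nw_nr_n^2,\qquad \mathbb E\sum_ja_j\ge\mathbb E\operatorname{tr}\big(\mathbf A(Y)\tilde{\mathbf J}(\xi)^T\big)=\sum_nw_nr_n .\tag{21}$$

Let $\hat g_n$ be the Hermite coefficients of $g(\mathbf K_X^{1/2}\xi)$, and let $e_i$ be the $i$-th unit multi-index. For $n_i\ge1$, the $i$-th column of $\mathbf J_{n-e_i}$ is $\sqrt{n_id_i}\,\hat g_n$. Also $-Q_n'=\sum_in_id_iQ_{n-e_i}$. Therefore
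$$\mathbb E\operatorname{tr}\mathbf V=\sum_n\|\hat g_n\|^2\big(1-Q_n(1)\big)=\sum_nw_n\int_0^1Q_n(u)\,du .\tag{22}$$

The fourth derivative of $Q_n$ is nonnegative on $[0,1]$, so Simpson's rule bounds its integral from above. To bound the midpoint value, note that
$$1-\frac{d_i}2=\beta_i+\frac{(1-\beta_i)^2}2\le\beta_i+\frac d2(1-\beta_i).$$
The map $u\mapsto\prod_i(\beta_i+u(1-\beta_i))^{n_i}$ is convex on $[0,1]$, and hence $Q_n(\frac12)\le r_n+\frac d2(1-r_n)$. Consequently,
$$\int_0^1Q_n(u)\,du\le\frac16\big(1+4r_n+r_n^2+2d(1-r_n)\big).\tag{23}$$

Insert (21)–(23) into (20), and bound the constant term by $-\frac25l\le-\frac25\sum_nw_n$. The expectation in (20) is then at most
$$\sum_nw_n\Big[\frac23d(1-r_n)-\frac1{15}(1-r_n)^2\Big]\le\frac53\,l\,d^2 .$$
Since $\gamma\le1$, this proves (19).

### C. Return to the Distortion Constraints

Put $\bar\theta=D_o/(m-l)$. If $3\bar\theta>\sigma_m$, the claim follows from Theorem 1. Assume therefore that $3\bar\theta\le\sigma_m$, and consider the multipliers in (3).

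If $\lambda\ge1/(3\bar\theta)$, then (19) bounds the expression in (3) by $2R_{\mathcal G}+15l(\bar\theta/\sigma_m)^2$.

For the remaining multipliers, fix $\mu$ and put $B(\lambda)=F_{\mathcal G}(\lambda,\mu)-\lambda D_o-\mu D_s$. By (4),
$$B'(\lambda)\ge(m-l)\big(\min(\sigma_m,1/\lambda)-\bar\theta\big).$$
For $\lambda<1/(3\bar\theta)$, integration gives
$$B(1/\bar\theta)-B(\lambda)\ge(m-l)\big(\log3-\tfrac23\big)\ge l\chi(1),$$
where we used $m\ge2l$. By (5), the expression in (3) is then at most $B(1/\bar\theta)\le2R_{\mathcal G}$. Taking the supremum over both ranges proves the theorem. $\Box$
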